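# How Many Times Must a Particle Filter Resample?

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted particle filter never resamples, while the classical particle filter resamples at every step. We determine what each resampling is worth. We consider possibly time-inhomogeneous models in which, over $k$ steps, the filter forgets its starting point at rate $\tau^k$ and the relative second moment of the weights grows at most like $\Lambda^k$. We also require the likelihood of future observations to be comparable from all starting points. Among all algorithms that access the signal only by simulation, using $N$ particles in $r$ rounds, the least worst-case mean square error at one target time is of order

$$N^{-1+\theta^r},\qquad \theta=\frac{\log\Lambda}{\log(\Lambda\tau^{-2})},$$

with constants independent of $N$ and $r$. A weighted filter with finite memory and $r-1$ geometrically spaced resamplings attains this rate. Hence $\log\log N/\log(1/\theta)+O(1)$ resamplings are necessary and sufficient for the Monte Carlo rate. If the predictive densities of the observations also forget and are bounded below, then estimating the log Bayes factor of $n$ observations with bounded error takes $n^{2/(1-\theta^r)}$ simulated transitions in the worst case, up to logarithmic factors.

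*Key words:* Weighted Particle Filter, Resampling, Minimax Rate, Bayes Factor, Broadcasting on Trees

*2020 MSC:* primary 65C05; secondary 60G35, 62C20

## 1 Introduction

Let the signal $\{X_n\}$ be a Markov process on a complete, separable metric space $E$, with initial law $\pi_0$ and transition kernels $K_1,K_2,\dots$. It is seen through $Y_n=h(X_{n-1})+V_n$. Here $h:E\to\mathbb R^d$ is measurable, and the $V_n$ are i.i.d., independent of the signal, with a strictly positive, bounded density $g$. The filter is $\pi_n(f)=E[f(X_n)\mid Y_1,\dots,Y_n]$. Holding the observations fixed and averaging over an independent copy $\mathfrak X$ of the signal, one has

$$\pi_n(f)=\frac{\sigma_n(f)}{\sigma_n(1)},\qquad \sigma_n(f)=E\Big[f(\mathfrak X_n)\prod_{t=0}^{n-1}G_t(\mathfrak X_t)\Big],\qquad G_t(x)=\frac{g(Y_{t+1}-h(x))}{g(Y_{t+1})}.\tag{1}$$

The total mass $\sigma_n(1)$ is the Bayes factor of the model against pure noise.

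The weighted particle filter, which goes back to Handschin and Mayne [14], replaces the expectation in (1) by a sample average. Gordon, Salmond and Smith [13] added resampling at every step. Under mixing conditions, their filter converges uniformly in time (Del Moral and Guionnet [8]), with mean square error $O(1/N)$ (Del Moral [7]). It also estimates $\sigma_n(1)$ to bounded relative variance with $O(n^2)$ simulated transitions (Cérou, Del Moral and Guyader [3]). Time-uniform convergence with modified weights and no resampling goes back to Del Moral [6]. Kouritzin [16] weighs the particle spread of the weighted filter against the over resampling of the classical one. He proves baseline rates for the former and gives an example in which its expected variance is infinite.

This comparison raises two questions. Could a better use of independent particles replace resampling? If not, how few resamplings are enough?

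Whiteley, Lee and Heine [20], as well as Sen and Thiery [19], give sufficient conditions for stability under reduced interaction. Negative results are known for importance sampling [2], [4], for local exchange filters [15], and for the number of particles that particle methods need to sample a path [12]. We know of no earlier lower bound on the number of resamplings that allows arbitrary weights, selection rules and post-processing.

We answer both questions for the class described in the abstract and defined in Section 2. A *round* is a batch of independent simulations, so a filter that resamples $r-1$ times uses $r$ rounds.

* The optimal mean square error is of order $N^{-1+\theta^r}$ (Theorems 2 and 4). The lower bound holds for strongly mixing signals with a fixed observation path. For other signals in the class, it holds with observations drawn from the model.
* In particular, a weighted filter with finite memory is optimal among methods that never resample, and no bounded number of resamplings gives the rate $1/N$. That rate takes $\log\log N/\log(1/\theta)+O(1)$ rounds (Corollary 5).
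* Under the additional conditions of Section 5, the same exponent governs Bayes factors (Theorem 6). The cost $n^2$ of the classical filter is optimal up to logarithms, but its $n$ rounds can be reduced to order $\log\log n$, and no further.
* Order $\log\log N$ rounds remain necessary for any prescribed noise density and any prescribed set of finitely many, but at least two, sensor values (Theorem 7).

These are worst-case results, and the difficult models are time-inhomogeneous. They concern algorithms that simulate the signal and cannot evaluate its transition density. The parallel smoother of Corenflos, Chopin and Särkkä [5], which has order $\log n$ stages, does evaluate it. We count the successive resamplings behind one estimate. Different target times use separate runs, which can be made in parallel. The unbounded random walk example of [16] lies outside our class.

Several ideas come from elsewhere. The number $\log\log N$ and uneven batch lengths also arise for batched bandits [10], [18]. Our upper bound combines the usual telescoping argument [7] with a standard importance sampling estimate [1], and Section 5 uses multilevel Monte Carlo [11]. Our lower bound hides a broadcast process in the genealogy of the particles. Bounding information by a sum over a cutset is due to Evans, Kenyon, Peres and Schulman [9], and the likelihood recursion can be found in Pemantle and Peres [17]. Here the algorithm grows the tree adaptively, and the main step is to build the cutset round by round.

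## 2 Notation and Simulation Filters

Fix an observation path, a target time $n$ and a measurable $f:E\to[0,1]$. Together with the model, these form a *filtering problem*. We add a time $-1$ and put $K_0(x,\cdot)=\pi_0$. Let $E_{s,x}$ denote expectation for a copy of the signal started from $x$ at time $s$. For $-1\le s\le t\le n$, define

$$L_{s,t}=\prod_{s<j\le t,\ j<n}G_j(\mathfrak X_j),\qquad \ell_s(x)=E_{s,x}[L_{s,n}],\qquad \varphi_s(x)=\frac{E_{s,x}[L_{s,n}f(\mathfrak X_n)]}{\ell_s(x)}.$$

Thus $\varphi_s(x)$ is the filter estimate obtained by restarting from $x$ at time $s$. In particular, $\varphi_{-1}=\pi_n(f)$, $\varphi_n=f$ and $\ell_n=1$.

Throughout, $0<\tau<1$, $\Lambda>1$ and $B\ge\max(4\Lambda,1/\tau)$ are fixed, as is the noise density $g$. We write

$$u=\log\Lambda,\qquad v=2\log(1/\tau),\qquad \theta=\frac{u}{u+v}.$$

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\tau,\Lambda,B$.

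**Definition 1** *A filtering problem is regular if, for all $-1\le s\le t\le n$ and $x,x'\in E$,*

$$|\varphi_s(x)-\varphi_s(x')|\le B\tau^{n-s},\tag{R1}$$

$$E_{s,x}[L_{s,t}^2]\le B\Lambda^{t-s}\big(E_{s,x}[L_{s,t}]\big)^2,\tag{R2}$$

$$\ell_s(x)\le B\,\ell_s(x').\tag{R3}$$

Condition (R1) is filter stability. Condition (R2) limits particle spread, and is a pathwise analogue of bounding the observation variability function of [16].

**Example 1** *The classical assumptions for time-uniform convergence are*

$$K_t(x,\cdot)\ge\varepsilon K_t(x',\cdot)\quad\text{for all }t,x,x',\tag{2}$$

*with $0<\varepsilon<1$, and $G_t(x)\le\rho\, G_t(x')$. The first gives (R3) with constant $1/\varepsilon$, and the second gives (R2) with $\Lambda=\rho$. The kernels of the signal conditioned on the observations satisfy (2) with $\varepsilon^2$ in place of $\varepsilon$. Hence (R1) holds with $\tau=1-\varepsilon^2$.*

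**Definition 2** *A simulation filter is a randomized algorithm that knows $E,g,h,f,n,\tau,\Lambda,B$ and the observations, but accesses $\pi_0,K_1,\dots,K_n$ only through calls. A call names any $x\in E$ and times $-1\le s<t\le n$. It returns a fresh signal path $\mathfrak X_{s+1},\dots,\mathfrak X_t$ started from $\mathfrak X_s=x$, and counts as one particle and $t-s$ transitions. Calls are made in rounds, and all calls of a round are chosen before any of them is answered.*

No other restriction is placed on computation. A call may start from a point that was never simulated, and a round may mix different times. We write $E^Y$ for expectation over the simulations and the algorithm's randomization.

## 3 Weighted Particle System with Few Resamplings

Choose integers $0=T_0<T_1<\dots<T_r$ and $N_1,\dots,N_r\ge1$, and put $t_j=\max(n-T_j,-1)$. Start at time $t_r$ with $\mu_r=\delta_{x_*}$, where $x_*$ is arbitrary. For $j=r,r-1,\dots,1$, draw $N_j$ independent starting points from $\mu_j$, run a particle $\mathfrak X^k$ from each until time $t_{j-1}$, and set

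$$\mu_{j-1}=\frac{\sum_{k=1}^{N_j}L^k_{t_j,t_{j-1}}\,\delta_{\mathfrak X^k_{t_{j-1}}}}{\sum_{k=1}^{N_j}L^k_{t_j,t_{j-1}}}.\tag{3}$$

If $t_j=t_{j-1}$, simply put $\mu_{j-1}=\mu_j$. The output is $\mu_0(f)$. For $r=1$, this is the weighted particle filter restricted to the most recent observations.

**Lemma 1** *For every regular problem,*

$$\big(E^Y|\mu_0(f)-\pi_n(f)|^2\big)^{1/2}\le B\tau^{T_r}+2B^3\sum_{j=1}^r\left(\frac{\tau^{2T_{j-1}}\Lambda^{T_j-T_{j-1}}}{N_j}\right)^{1/2}.\tag{4}$$

**Proof.** Put $\Phi_s(\mu)=\mu(\ell_s\varphi_s)/\mu(\ell_s)$. Then $\Phi_n(\mu_0)=\mu_0(f)$. By the Markov property, $\pi_n(f)$ is an average of values of $\varphi_{t_r}$. Hence

$$|\Phi_{t_r}(\mu_r)-\pi_n(f)|\le B\tau^{T_r}$$

by (R1), the left side being zero if $t_r=-1$.

Now take a block $s=t_j<t=t_{j-1}$ and condition on $\mu_j$. Define the i.i.d. variables

$$Z_k=\frac{L^k_{s,t}\,\ell_t(\mathfrak X^k_t)}{\mu_j(\ell_s)}.$$

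The Markov property gives $E[Z_k]=1$ and $E[Z_k\varphi_t(\mathfrak X_t^k)]=\Phi_s(\mu_j)$. By (R2) and (R3),

$$E_{s,x}\big[L_{s,t}^2\,\ell_t(\mathfrak X_t)^2\big]\le B^3\Lambda^{t-s}\ell_s(x)^2,\qquad \mu_j(\ell_s^2)\le B\mu_j(\ell_s)^2.$$

Therefore $E[Z_k^2]\le B^4\Lambda^{t-s}$.

Let $\bar\varphi=\varphi_t-\Phi_s(\mu_j)$, so that $|\bar\varphi|\le B\tau^{T_{j-1}}$ by (R1). The increment

$$\Delta=\Phi_t(\mu_{j-1})-\Phi_s(\mu_j)=\frac{\sum_kZ_k\bar\varphi(\mathfrak X^k_t)}{\sum_kZ_k}$$

obeys the same bound, and

$$\Delta=\frac1{N_j}\sum_kZ_k\bar\varphi(\mathfrak X^k_t)+\Delta\cdot\frac1{N_j}\sum_k(1-Z_k).$$

Both sums have centered i.i.d. terms. Hence

$$(E\Delta^2)^{1/2}\le 2B\tau^{T_{j-1}}\big(B^4\Lambda^{t-s}/N_j\big)^{1/2}.$$

Summing over the blocks by Minkowski's inequality gives (4). $\square$

An error made long before time $n$ is largely forgotten. The early blocks can therefore be long, even though their weights become very uneven. Balancing these effects gives our first main result.

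**Theorem 2** *For all $N,r\ge1$, there is a simulation filter using at most $r$ rounds, $N$ particles and $CN(1+\theta^r\log N)$ transitions whose output $\widehat\pi$ satisfies*

$$E^Y|\widehat\pi-\pi_n(f)|^2\le CN^{-1+\theta^r}$$

*for every regular problem, whatever its target time.*

**Proof.** We may assume that $N$ is large, since a constant output has error at most one. We may also assume that

$$r\le r_N:=\lceil\log\log N/\log(1/\theta)\rceil.$$

Indeed, $\theta^{r_N}\log N\le1$, so the result for $r_N$ implies it for every larger $r$.

Let $b=\theta^r\log N$, and let $m$ be the least positive integer with $\tau^{2m}\le\theta/8$. Use (3) with

$$T_j=\Big\lceil\frac bv(\theta^{-j}-1)\Big\rceil+mj,\qquad N_j=\big\lfloor N(\theta/2)^j\big\rfloor.\tag{5}$$

Since $r\le r_N$ and $N$ is large, $N_j\ge\frac12N(\theta/2)^j\ge1$. Moreover, $\sum_jN_j\le N$, and the number of transitions is at most $\sum_jN_jT_j\le CN(1+b)$.

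The numbers $T_j^*=b(\theta^{-j}-1)/v$ satisfy

$$uT_j^*-(u+v)T_{j-1}^*=b,\qquad vT_r^*=\log N-b.$$

It follows that $\tau^{2T_r}\le e^b/N$ and that

$$\frac{\tau^{2T_{j-1}}\Lambda^{T_j-T_{j-1}}}{N_j}=\frac{e^{uT_j-(u+v)T_{j-1}}}{N_j}\le\frac{e^{b+u+mu}\,\tau^{2m(j-1)}}{N_j}\le\frac{Ce^b}{4^jN}.$$

Substitute these bounds into (4) and note that $e^b=N^{\theta^r}$. $\square$

**Remark 1** *Each block's mean square error is bounded linearly in $\chi_{s,t}=\sup_xE_{s,x}[L_{s,t}^2]/(E_{s,x}L_{s,t})^2$. Thus Theorem 2 holds for the error averaged over the observations if (R1) and (R3) always hold and $\chi_{s,t}$ is bounded by a variable of mean at most $B\Lambda^{t-s}$. For suitable constants, this covers (2) with bounded $h$ and Gaussian noise, where $\chi_{s,t}$ is at most a product of $t-s$ factors of the form $C'e^{C'|V_j|}$.*

## 4 Lower Bound for All Simulation Filters

We construct signals that carry one unknown sign. The sign fades by a factor $\tau$ at each step, and it survives only along paths that are rare under simulation but likely given the observations.

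Fix integers $T,R\ge1$. Divide the times $0,1,2,\dots$ into *periods* of length $T+1$, and call $t\bmod(T+1)$ the *phase* of $t$. A state is a triple $(w,i,e)$, consisting of a *label* $w$ from a finite set, an index $i\in\{1,\dots,R\}$ and a sign $e$. The functions $h$ and $f$ depend only on the label.

The unknown parts of the model are a sign $\xi$ and a *key* $\psi(t,i)\in\{-1,1\}$. The *spin* of $(w,i,e)$ at time $t$ is $S=e\psi(t,i)$. A transition into time $t$, from a state with label $w$ and spin $S$, first generates a label $w'$ and a spin $S'$ as follows.

* At phases $1,\dots,T$, the law of $w'$ depends only on $t$ and $w$. Certain labels, which may depend on $t$, are called *open*. Given $w'$, the spin $S'$ has mean $\tau S$ if $w'$ is open, and mean zero otherwise.
* At phase $0$, we set $S'=\xi$, and the law of $w'$ depends only on $t$, $w$ and $S$. At time $0$ this law is fixed.

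It then draws a uniform index $i'$ and returns $(w',i',S'\psi(t,i'))$.

We call this a *spin model with constant $M\ge1$* if, for $s<t$ in the same period and from every state at time $s$,

$$P(\text{the labels at times }s+1,\dots,t\text{ are all open})\le M\Lambda^{-(t-s)}.\tag{6}$$

The law of the labels and spins does not depend on $R$ or on the key. Hence neither do $\pi_n(f)$ and $\sigma_n(1)$.

A *piece* is a non-empty part of a returned path obtained by splitting it at the ends of periods.

**Lemma 3** *There is a constant $C_1=C_1(\tau,\Lambda)$ with the following property. Consider a spin model with constant $M$ in which*

$$T\ge\frac{1-\theta^r}{v}\log(MN)+C_1,\qquad R\ge8N^2(n+2)^2.\tag{7}$$

*Let $\xi$ and the entries of $\psi$ be independent fair signs. Suppose that a simulation filter is told everything except $\xi$ and $\psi$, and that it uses at most $r$ rounds and $N$ pieces. Then, for any numbers $z_+,z_-$, its output $\widehat z$ satisfies*

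$$E|\widehat z-z_\xi|^2\ge\frac{(z_+-z_-)^2}{16}.$$

**Proof.** *Step 1: removing the key.* Call $(t,i)$ an address. Regard all starting addresses of a round as used before its calls are answered, and then generate its transitions one at a time.

At most $N(n+2)$ addresses are ever used. Modify the experiment so that each new index is uniform among those giving an unused address. For either value of $\xi$, this changes the law by at most $N^2(n+2)^2/R\le1/8$ in total variation. We work with the modified experiment.

Draw each key entry when its address is first used. The sign $e$ of a simulated state is then a fair sign, independent of its label, its spin and the past. A call from a new address starts with a fresh fair spin.

Attach to each used address a node carrying the spin of the first state at that address. A later call from the address starts with this spin times a known sign, and with a label of the algorithm's choice. Joining each simulated node to its predecessor gives a forest with known signs on its edges. The algorithm sees the labels, while the indices and signs it receives carry no further information.

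*Step 2: the cutset.* Put

$$C_0=2\Big(\frac{\operatorname{artanh}\tau}{\tau}\Big)^2,\qquad a=\log(8C_0MN),\qquad D_0=0,\qquad D_j=\Big\lceil\theta D_{j-1}+\frac a{u+v}\Big\rceil.$$

Then $1\le D_1\le D_2\le\cdots$, and

$$(u+v)D_j-uD_{j-1}\ge a,\qquad D_r\le\frac{(1-\theta^r)a}{v}+\frac1{1-\theta}.\tag{8}$$

Thus (7) gives $D_r\le T$ when $C_1\ge v^{-1}\log(8C_0)+(1-\theta)^{-1}$.

Declare every simulated node of phase $0$ *live*. Next, consider a node of positive phase, created in round $j$, that has an open label and a live parent. Declare it live if its phase is less than $D_j$, and *cut* if its phase equals $D_j$. These are the only possibilities, since the parent's phase is less than $D_j$. No other node is live or cut. In particular, no node of phase $T$ is live.

Enlarge the record of the experiment by revealing the spin of every node that is not live, as soon as it is created. Include the algorithm's own randomization in the record.

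Given the preceding record, only the spins of cut nodes have laws that depend on $\xi$. Indeed, a label of positive phase has a known law. A label of phase $0$ depends on a spin of phase $T$, which has been revealed. Every revealed spin other than a cut spin is either fair or generated from a spin already revealed.

*Step 3: the information in one cut spin.* Given $\xi$, the likelihood of the record is, up to a factor not depending on $\xi$, a sum over the live spins of positive phase of

$$\prod\frac{1\pm\tau S_{\text{parent}}S_{\text{child}}}2.$$

The product runs over edges from live nodes to their live or cut children. The signs are known, and the live spins of phase $0$ equal $\xi$. The algorithm's adaptive choices do not alter this expression, because they are functions of the record.

For a live node $x$, let $H_x$ be half the log likelihood ratio of $S_x=1$ against $S_x=-1$, based on the cut spins below $x$. Summing over the spin of each child gives

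$$H_x=\sum_{y\text{ live child}}\pm\Gamma(H_y)+\sum_{y\text{ cut child}}\pm S_y\operatorname{artanh}\tau,\qquad \Gamma(z)=\operatorname{artanh}(\tau\tanh z).$$

Note that $0\le\Gamma'\le\tau$. Flipping a cut spin of phase $D$ changes $H$ at its parent by $2\operatorname{artanh}\tau$. It therefore changes the log likelihood ratio for $\xi$ by at most

$$\omega=4\tau^{D-1}\operatorname{artanh}\tau.$$

Let $P_+$ and $P_-$ be the conditional laws of a new cut spin under $\xi=\pm1$, given the preceding record. We have shown that the two values of $\log(dP_+/dP_-)$ differ by at most $\omega$. Writing $\mathrm{KL}$ for relative entropy, Hoeffding's lemma yields

$$1=E_+\big[e^{-\log(dP_+/dP_-)}\big]\le\exp\big(-\mathrm{KL}(P_+\|P_-)+\omega^2/8\big).$$

Hence, whatever the preceding record,

$$\mathrm{KL}(P_+\|P_-)\le C_0\tau^{2D}.\tag{9}$$

*Step 4: counting the cuts.* Each piece contains at most one cut node. A piece of round $j$ can contain one only if it begins at phase $0$ or continues a live node from an earlier round. In either case it proceeds from a phase at most $D_{j-1}$, and its labels must remain open up to phase $D_j$. By (6), this has conditional probability at most $M\Lambda^{-(D_j-D_{j-1})}$.

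By the chain rule, (8) and (9), the relative entropy between the two laws of the full record is at most

$$NMC_0\max_{j\le r}e^{uD_{j-1}-(u+v)D_j}\le\frac18.$$

Pinsker's inequality bounds their total variation distance by $1/4$. In the original experiment, the two laws of the output are therefore at distance at most $1/2$.

Consequently, guessing $\xi$ by the nearer of $z_+,z_-$ to $\widehat z$ fails with probability at least $1/4$. On failure, $|\widehat z-z_\xi|\ge|z_+-z_-|/2$. $\square$

We enlarge $C_1$ so that $2^{1/C_1}\le\Lambda^{1/2}$. In the applications, $T$ and $R$ are the least integers satisfying (7), so

$$\tau^{2T}\ge c\,(MN)^{-1+\theta^r}.\tag{10}$$

**Theorem 4** *Let $N,r\ge1$, and let $\widehat\pi$ be the output of any simulation filter using at most $N$ particles and $r$ rounds.*

*(a) There is a regular problem with finitely many states, satisfying (2) with $\varepsilon=\min\{\frac13,\frac{1-\tau}{1+\tau}\}$, for which*

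$$E^Y|\widehat\pi-\pi_n(f)|^2\ge cN^{-1+\theta^r}.$$

*(b) There are a model with finitely many states, a time $n$ and a function $f$, forming a regular problem with every observation path, for which the same bound holds after averaging over observations drawn from the model.*

**Proof.** In both parts $n=T+1$. Each call then has at most two pieces, and we apply Lemma 3 with $2N$ in place of $N$. Its bound on the average over signs and keys implies the same bound for at least one choice of them.

(a) Put

$$p=2^{1/T}/\Lambda\le\Lambda^{-1/2},\qquad \kappa=(1-\Lambda^{-1/2})/2.$$

The labels are $0$ and $1$, and $1$ is open. Each new label equals $1$ with probability $p$, except at the *readout times* $T+1,2(T+1),\dots$. At these times the probability is $p(1+\kappa S)$, where $S$ is the preceding spin. Then (6) holds with $M=2$. Since $\kappa\le\frac12$ and $p\kappa\le\frac12(1-p)$, condition (2) holds with the stated $\varepsilon$.

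Take all observations equal to a point $y$ with $g(y)\ge\frac12|g|_\infty$. Set $h=0$ on label $1$ and $h=z$ on label $0$. As $g$ is integrable, we can choose $z$ so that

$$\delta:=\frac{g(y-z)}{g(y)}\le\frac12,\qquad \tilde p^{\,T}\ge\frac12,\quad\text{where }\tilde p=\frac p{p+(1-p)\delta}.$$

Up to a constant factor, the weight is $1$ on label $1$ and $\delta$ on label $0$.

If $t$ is not a readout time, then $\pi_t(w=1)=p$. If it is, then the preceding $T$ labels are independent given $Y_1,\dots,Y_t$, and each is open with probability $\tilde p$. Thus

$$\pi_t(w=1)=p(1+\xi\eta),\qquad \eta=\kappa(\tau\tilde p)^T\ge\tfrac12\kappa\tau^T.\tag{11}$$

We check regularity for every target time $n$ and every $[0,1]$-valued function of the label, as this will be needed in Section 5.

For (R1), let $s<n$. The function $\varphi_s$ is constant unless $n$ is a readout time and $s$ belongs to the period just before it. In that case, restarting with spin $S$ gives label $1$ the filter probability $p(1+\kappa S(\tau\tilde p)^{n-1-s})$. So (R1) holds with constant $1/\tau$.

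For (R2), let $k=t-s$. The rescaled weight $L_{s,t}$ is at most $1$, and the interval contains at most $k/T+1$ readout times. Therefore

$$E_{s,x}[L_{s,t}]\ge p^k2^{-k/T-1}=\tfrac12\Lambda^{-k},\qquad E_{s,x}[L_{s,t}^2]\le E_{s,x}[L_{s,t}]\le2\Lambda^k(E_{s,x}[L_{s,t}])^2.$$

For (R3), the starting state influences the labels only through the first readout. Given the preceding spin, the mean weight of that readout is $\delta+(1-\delta)p(1\pm\kappa)$. Later labels are independent of everything up to that readout. So (R3) holds with constant $3$.

Finally, take $n=T+1$ and $f=1_{\{w=1\}}$. By (11), the two values of $\pi_n(f)$ differ by at least $\kappa\tau^T/\Lambda$. Lemma 3 and (10) prove (a).

(b) The observations are now unknown when the model is chosen, so we provide a separate spin for each path they may favor. Put

$$q=\lceil\Lambda\rceil,\qquad \alpha=\frac{\log\Lambda}{\log q},\qquad q_t=q^{\lfloor\alpha t\rfloor-\lfloor\alpha(t-1)\rfloor}\in\{1,q\}.$$

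Any product of $k$ consecutive $q_t$ lies between $\Lambda^k/q$ and $q\Lambda^k$. Choose $T$ and $R$ with $M=q$.

At each time $t=1,\dots,T$, draw an independent letter $\zeta_t$, uniform on $\{1,\dots,q_t\}$, and write it in place $t$ of a register. The letters at times $0$ and $T+1$ equal $1$. The sensor reads only the current letter.

For each word $\mathbf a\in\{1,\dots,q\}^T$, the state carries a spin $S^{\mathbf a}$, encoded with its own key and the common index. It equals $\xi_{\mathbf a}$ at phase $0$. Given the letters, these spins evolve independently. The spin $S_t^{\mathbf a}$ has conditional mean $\tau S_{t-1}^{\mathbf a}$ if $\zeta_t=a_t$, and zero otherwise. At time $n=T+1$, an output bit copies the spin at time $T$ that is indexed by the register. Let $f$ indicate that this bit is $1$. Then

$$\pi_n(f)=\frac12+\frac{\tau^T}2\sum_{\mathbf a}\xi_{\mathbf a}P(\mathbf a\mid Y),\tag{12}$$

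where $P(\mathbf a\mid Y)$ is the posterior probability that $(\zeta_1,\dots,\zeta_T)=\mathbf a$.

For every observation path, $\ell_s$ is constant, which gives (R3). Also, $|\varphi_s-\frac12|\le\frac12\tau^{T-s}$ for $0\le s\le T$, which gives (R1). A positive function of a uniform variable on $q_t$ points has relative second moment at most $q_t$. Thus (R2) holds with constant $q\le B$.

Let $\mathbf a^*$ maximize $P(\mathbf a\mid Y)$. Choose the sensor values so far apart that the nearest-value rule recovers the whole word with probability at least $3/4$. Then $E[P(\mathbf a^*\mid Y)^2]\ge9/16$.

Take all the $\xi_{\mathbf a}$ and all key entries to be independent fair signs. The law of $Y$ does not depend on them. Condition on $Y$, and reveal the signs and keys of all words other than $\mathbf a^*$.

What remains is a spin model with $M=q$. Its label consists of the letter, the register, the output bit and the other spins, and is open when $\zeta_t=a_t^*$. By (12), the two values of $\pi_n(f)$ differ by $\tau^TP(\mathbf a^*\mid Y)$. Apply Lemma 3, average, and use (10). $\square$

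Theorems 2 and 4 match for all $N$ and $r$. Since $N^{\theta^r}$ is bounded exactly when $\theta^r\log N$ is bounded, they give the number of resamplings needed for the Monte Carlo rate.

**Corollary 5** *Fix a sufficiently large $A$. The least number of rounds in which $N$ particles can achieve mean square error at most $A/N$ on every regular problem is*

$$\frac{\log\log N}{\log(1/\theta)}+O(1)\qquad\text{as }N\to\infty.$$

## 5 Model Selection

Put $f_t(x)=g(Y_{t+1}-h(x))/|g|_\infty$, which takes values in $(0,1]$. It follows from (1) that

$$\log\sigma_n(1)=\sum_{t=0}^{n-1}\log\frac{|g|_\infty}{g(Y_{t+1})}+\sum_{t=0}^{n-1}\log\pi_t(f_t).\tag{13}$$

The first sum is known. We call a model and observation path *regular for model selection* if, for every $t<n$, the problem with target time $t$ and function $f_t$ is regular and $\pi_t(f_t)\ge1/B$. For suitable constants, this holds under (2) when $g$ is continuous and both $h$ and the observation path are bounded.

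A single particle may now be very long, so we measure cost by transitions.

**Theorem 6** *Let $W\ge2$ and $r\ge1$.*

*(a) There is a simulation filter using at most $r$ rounds and $W$ transitions such that, for every $n$ and every model and observation path regular for model selection,*

$$E^Y|\widehat z-\log\sigma_n(1)|^2\le Cn^2\,W^{-1+\theta^r}(\log W)^3.$$

*(b) Suppose $n\ge C\log W$. For every simulation filter using at most $r$ rounds and $W$ transitions, there are a model and observation path, regular for model selection and satisfying (2) as in Theorem 4(a), such that*

$$E^Y|\widehat z-\log\sigma_n(1)|^2\ge cn^2\,W^{-1+\theta^r}(\log W)^{-2}.$$

**Proof.** (a) The last sum in (13) is at most $n\log B$ in absolute value, so we may assume that $W$ is large. Write $\beta=1-\theta^r$.

Estimate $\pi_t(f_t)$ by Theorem 2 with $2^l$ particles, clip the result to $[1/B,1]$, and denote its logarithm by $F_{t,l}$. Then

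$$E^Y|F_{t,l}-\log\pi_t(f_t)|^2\le C2^{-\beta l},\tag{14}$$

at a cost of at most $C(l+1)2^l$ transitions.

With $t$ drawn uniformly from $\{0,\dots,n-1\}$, put $\Delta_0=F_{t,0}$ and $\Delta_l=F_{t,l}-F_{t,l-1}$ for $l\ge1$. By (14) and the clipping, $E^Y[\Delta_l^2]\le C2^{-\beta l}$.

For each $l=0,\dots,k$, average $2^{k-l}$ independent copies of $\Delta_l$, and let $F$ be the sum of these averages. All runs can be made in the same $r$ rounds. Together they use at most $C(k+1)^22^k$ transitions.

The mean of $F$ telescopes to $n^{-1}\sum_tE^Y[F_{t,k}]$. Hence, using (14) for the bias,

$$E^Y\Big|F-\frac1n\sum_{t<n}\log\pi_t(f_t)\Big|^2\le C2^{-\beta k}+C\sum_{l=0}^k2^{l-k-\beta l}\le C(k+1)2^{-\beta k}.$$

Choose the largest $k$ for which the cost bound is at most $W$. Then $2^k\ge cW/(\log W)^2$. Replacing the last sum in (13) by $nF$ proves (a).

(b) Use the model from Theorem 4(a), continued up to time $n$, with $T$ and $R$ chosen for $W$ pieces. Every piece costs at least one transition, so Lemma 3 applies. We have already checked (R1)–(R3) for each $f_t$. Moreover, $\pi_t(f_t)\ge p/4\ge1/B$.

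By (11), each readout time before $n$ contributes

$$\log\frac{\delta+(1-\delta)p(1+\eta)}{\delta+(1-\delta)p(1-\eta)}\ge2(1-\delta)\tilde p\,\eta\ge\frac\eta2$$

to the difference between the two values of $\log\sigma_n(1)$. Other times contribute nothing.

Since $T+2\le C\log W\le n$, there are at least $n/(8T)$ such times. The difference is therefore at least $cn\tau^T/\log W$. Lemma 3 and (10) finish the proof. $\square$

**Remark 2** *By Theorem 6, bounded mean square error for the log Bayes factor costs $n^{2/(1-\theta^r)}$ transitions, up to powers of $\log n$. Without resampling, the exponent is $2+\log\Lambda/\log(1/\tau)$. No number of rounds lowers the exponent below $2$. The cost $n^2(\log n)^{O(1)}$ is attained with $\lceil\log\log n/\log(1/\theta)\rceil$ rounds, and it requires $1-o(1)$ times that many.*

## 6 Failure with a Prescribed Sensor

The sensors in Section 4 become more accurate as $N$ grows. One might hope that a bounded number of resamplings suffices for a fixed, noisy sensor. We show that it does not.

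Fix distinct sensor values $z_1,\dots,z_q\in\mathbb R^d$, with $q\ge2$. Let $\zeta$ be uniform on $\{1,\dots,q\}$ and independent of the noise $V$. The observation $z_\zeta+V$ has density $\bar g=q^{-1}\sum_ag(\cdot-z_a)$. Its mutual information with $\zeta$ is

$$I=E\log\frac{g(V)}{\bar g(z_\zeta+V)}.$$

This is positive, because distinct translates of a density are distinct. Fix $0<J<I$ and put $\theta_J=J/(J+v)$. Constants in this section may depend on $\tau,J,g$ and the sensor values.

**Theorem 7** *For all $N\ge3$ and $r\ge1$, there is a time $n\le C\log N$ with the following property. Draw $Y_1,\dots,Y_n$ independently from $\bar g$. With probability at least $1-C/\log N$, every simulation filter using at most $N$ particles and $r$ rounds satisfies*

$$E^Y|\widehat\pi-\pi_n(f)|^2\ge cN^{-1+\theta_J^r}(\log N)^{-C}$$

*on some problem with these observations. That problem satisfies (R1)–(R3) with $\Lambda=q$ and $B=1/\tau$, and its sensor values $h(X_t)$ are i.i.d. uniform on $\{z_1,\dots,z_q\}$.*

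**Remark 3** *Unlike in Theorem 4(b), the difficult model is chosen after the observations. However, all the models used have the same observation law, from which the $Y_t$ are drawn.*

**Proof.** Let the letters $\zeta_t$ be i.i.d. uniform, let $Y_{t+1}=z_{\zeta_t}+V_{t+1}$, and put

$$\varrho_t=\frac{g(Y_{t+1}-z_{\zeta_t})}{\bar g(Y_{t+1})}.$$

Then $\varrho_t\le q$, $E[\varrho_t^{-1}]=1$ and $E[\log\varrho_t]=I$. Differentiating at zero shows that $E[\varrho_t^{-\lambda}]\le e^{-\lambda J}$ for some $\lambda\in(0,1)$.

Set $M=(\log N)^{3/\lambda}$. Choose $T$ and $R$ as in Lemma 3, with $2N$ pieces and with $e^J$ in place of $\Lambda$. Put $n=T+1\le C\log N$.

Given the observations, define a spin model as follows. The label holds the current letter, a register of the letters at times $1,\dots,T$, and an output bit. Each new letter is uniform, and the sensor value is $z_{\zeta_t}$. The label at time $t\in\{1,\dots,T\}$ is open if the letters in its register satisfy

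$$\prod_{j=s+1}^t\varrho_j\ge\frac{e^{J(t-s)}}M\qquad\text{for all }0\le s<t.\tag{15}$$

At time $n$ the output bit copies $S_T$, and $f$ indicates that this bit is $1$.

Under simulation, the observations are fixed and the new letters are uniform, so the $\varrho_j$ are independent with mean one. Markov's inequality gives (6) with $e^J$ in place of $\Lambda$. Conditions (R1)–(R3), with the stated constants, follow as in Theorem 4(b). Moreover,

$$\pi_n(f)=\frac12+\frac{\xi\tau^T}2\,P(\text{all labels at times }1,\dots,T\text{ are open}\mid Y).$$

Under the joint law of letters and observations, each inequality in (15) fails with probability at most

$$\big(e^{J(t-s)}/M\big)^\lambda\big(E[\varrho_1^{-\lambda}]\big)^{t-s}\le M^{-\lambda}.$$

Thus some label fails to be open with probability at most $T^2M^{-\lambda}\le C/\log N$. By Markov's inequality, the posterior probability that all are open is at least $1/2$, except on a set of observations of probability at most $2C/\log N$.

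Outside that set, the two values of $\pi_n(f)$ differ by at least $\tau^T/2$. Lemma 3 and (10) give the lower bound $c(MN)^{-1+\theta_J^r}$, which proves the theorem. $\square$

Hence, for any such sensor, a mean square error of $(\log N)^{O(1)}/N$ on these problems requires at least $(1-o(1))\log\log N/\log(1/\theta_J)$ rounds. By Theorem 2 with $\Lambda=q$, a constant multiple of that number is enough.
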